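# Not Knowing the Degree of Base Rate Neglect Costs One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Wang and Wang (2024) study the robust aggregation of two conditionally independent forecasts from experts who weight the prior only to a degree $\lambda\in[0,1]$. Since $\lambda$ is rarely known, they measure an aggregator by its *overall regret*, the largest amount by which it trails the best aggregator for the true $\lambda$. For two states, they bound this quantity numerically. We ask what ignorance of $\lambda$ costs when there are many states.

For $K$ states and logarithmic loss, we first determine the optimal regret for every known $\lambda$, up to an additive error that vanishes uniformly as $K\to\infty$. Its leading term is the V-shaped curve $(1-\min\{2\lambda,1/(2\lambda)\})\log K$. Every logarithmic pool with a fixed exponent has overall regret at least $(1/4-o(1))\log K$. Nevertheless, the optimal overall regret stays bounded and converges to exactly $\log 2$. An explicit aggregator attains this limit. Under square loss, the corresponding limit is exactly $1/8$.

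## 1 Introduction

Omar has had a fever for a month. He sends his blood work to one diagnostic service and his scans to another. Each returns a probability for every one of several thousand conditions, and he must combine the two lists.

Omar does not know how prevalent the conditions are. Nor does he know how much attention the services paid to prevalence. If they ignored it, a common condition may be buried under many rare ones. If each took full account of it, multiplying the lists counts it twice, and a rare condition may be buried under common ones. The two errors need opposite corrections, and both grow with the length of the list.

How much would Omar gain by learning how the services treat base rates? We show that for long lists, in terms of worst-case guarantees, the answer is one bit.

**The Base Rate Neglect Model.** There are $K$ states with prior $\mu$. On seeing signal $s_i$, expert $i$ reports the distribution
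$$x_i(j)\ \propto\ \mu(j)^\lambda\Pr[s_i\mid j].$$
The expert is Bayesian at $\lambda=1$ and disregards the prior at $\lambda=0$. For $K=2$ this is the model of Kong, Wang and Wang [10].

**Robust Framework.** The regret $R_\lambda(f)$ of an aggregator $f$ is its worst-case excess loss over an omniscient Bayesian, as in Arieli, Babichenko and Smorodinsky [1]. Following [10], the optimal regret and the overall regret are
$$V(\lambda)=\inf_f R_\lambda(f),\qquad R(f)=\sup_{\lambda\in[0,1]}\{R_\lambda(f)-V(\lambda)\}.$$
Thus $V(\lambda)$ is the cost of not knowing the information structure, and $\inf_f R(f)$ is the further cost of not knowing $\lambda$. We use logarithmic loss, with natural logarithms, unless stated otherwise.

### 1.1 Summary of Results

**The Optimal Regret Curve.** Theorem 1 gives $V(\lambda)$ up to $o(1)$, uniformly in $\lambda$. For fixed $\lambda$, with $c=2\lambda$, it reads
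$$
V(\lambda)=\begin{cases}(1-c)\log K-c\log\log K+c\log\frac{c}{1-c}-c+o(1),&0<\lambda<\frac12,\\[2pt]
(1-\frac1c)\log K-\log\log K+\log\frac{c}{c-1}-1+o(1),&\frac12<\lambda\le1,\end{cases}
$$
while $V(1/2)=0$. In particular, a fixed degree $\lambda$ is better than Bayesian updating for all large $K$ exactly when $1/4<\lambda<1$.

**One Bit for an Unknown Degree.** Our main result, Theorem 2, is that $\inf_fR(f)\to\log2$. A continuum of degrees costs no more than hedging between two candidates. Apart from a vanishing safety term, the aggregator averages two forecasts. One is the normalized product of the reports. The other damps the large entries of that product, by an amount read from the reports.

**Square Loss.** Under square loss, the V collapses to a notch of width $\Theta(1/\log K)$ around $\lambda=1/2$. Far from this notch, no aggregator has an asymptotically better guarantee than the uniform forecast. The optimal overall regret converges to $1/8$ (Theorem 3), whereas for two states it is numerically at most about $0.013$ [10].

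### 1.2 Related Work

**Robust Aggregation.** Arieli et al. [1] introduce the regret framework. For two conditionally independent Bayesian experts, two states and square loss, they place the optimal regret between $0.0225$ and $0.0260$. Guo et al. [8] reach $0.0226$ algorithmically. Chen, Peng and Tang [4] do so numerically with a fixed-exponent logarithmic pool, and they also allow the two state values to be unknown. Neyman and Roughgarden [12] study real-valued forecasts under a substitutes condition. Lin and Chen [11] allow many outcomes, but their aggregator learns from samples.

**Base Rate Neglect.** The bias was documented by Kahneman and Tversky [9]. The power weighting of the prior follows Grether [7] and Benjamin, Bodoh-Creed and Rabin [3]. The closest work to ours is [10], which defines $R(f)$, proves a V-shaped lower bound on $V$ for two states, and identifies the special role of $\lambda=1/2$. We borrow its device of raising the prior to a power so that different degrees produce the same reports. To our knowledge, the optimal overall regret had not been determined in any setting.

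**Information-Theoretic Tools.** We use an extremal property of entropy proved by Sakai and Iwata [13]. Assigning probability by rank is a standard idea in universal coding [6], and our bound on the rank is the one used by Arıkan [2] for guessing. For basic facts about relative entropy, see [5].

## 2 Problem Statement

The state $\omega\in\{1,\dots,K\}$ is drawn from a prior $\mu$ with full support. We write $j$ for a generic state. The signals $s_1,s_2$ take finitely many values and are independent given $\omega$. The omniscient forecast is $p(j)=\Pr[\omega=j\mid s_1,s_2]$. An aggregator maps the reports $(x_1,x_2)$ to a distribution, whose entries we write as $f(j)$. Reports with disjoint supports never occur, so its value on them is arbitrary.

### 2.1 Aggregator Evaluation

The regrets under logarithmic and square loss are
$$R_\lambda(f)=\sup\,\mathbb E\log\frac{p(\omega)}{f(\omega)},\qquad R^{\rm sq}_\lambda(f)=\sup\,\tfrac12\,\mathbb E\|p-f\|_2^2,$$
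where the suprema range over information structures. We call the expectation at a given structure the *relative loss*. The factor $\frac12$ makes $K=2$ agree with [1, 10]. We define $V^{\rm sq}$ and $R^{\rm sq}$ in the same way as $V$ and $R$.

Throughout,
$$c=2\lambda,\quad L=\log K,\quad D=\log L,\quad \rho=\bigl(1-\min\{c,1/c\}\bigr)L,$$
with $\rho=L$ at $c=0$. We write $H$ for entropy, $h$ for binary entropy, $\mathrm{kl}$ for binary relative entropy, and $t_+=\max\{t,0\}$.

We take $K$ sufficiently large. Constants in $O(\cdot)$ are absolute, and $o(1)$ is uniform in $\lambda$ and in the structure. To prove a uniform statement, it suffices to consider an arbitrary sequence $\lambda_K$ and pass to subsequences.

Call an aggregator *symmetric* if it commutes with permutations of the states. A symmetric aggregator gives equal probability to states that are *tied*, meaning that they have the same pair $(x_1(j),x_2(j))$.

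**Claim 1.** *For every aggregator, there is a symmetric one whose regret is no larger, for every $\lambda$ and both losses.*

*Proof.* Average $\pi^{-1}f(\pi x_1,\pi x_2)$ over all permutations $\pi$. Both losses are convex, and the class of structures is invariant under permutations. ∎

## 3 Warm Up: the Product Aggregator

Let $f_\times(j)\propto x_1(j)x_2(j)$. Conditional independence gives the following.

**Observation 1.** *We have $f_\times(j)\propto p(j)\mu(j)^{c-1}$. In particular, $V(1/2)=V^{\rm sq}(1/2)=0$.*

The regret at other degrees is described by
$$\Phi(\rho,\kappa)=\sup_{0<q<1}\Bigl\{\log\bigl((1-q)^\kappa+q^\kappa e^\rho\bigr)-q\rho\Bigr\},\qquad 0\le\kappa\le1.$$
This function is 1-Lipschitz in $\rho$ and continuous at $\kappa=1$. The substitution $q\mapsto1-q$ shows that, for every real $t$,
$$\sup_{0<q<1}\{\log(1-q+qe^t)-qt\}=\Phi(|t|,1).\tag{1}$$
As $\rho\to\infty$, uniformly in $\kappa$ and with $0\log 0=0$,
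$$\Phi(\rho,\kappa)=\rho+\kappa\log(\kappa/\rho)-\kappa+o(1).\tag{2}$$
Indeed, $e^\Phi$ is within $1$ of $\sup_q q^\kappa e^{\rho-q\rho}=(\kappa/\rho)^\kappa e^{\rho-\kappa}$, which is at least $e^{\rho-1}/\rho$.

Call $\lambda$ **high** if $c>1$ and $\rho>L^{1/3}$, and **low** otherwise.

**Lemma 1.** *For low $\lambda$, we have $R_\lambda(f_\times)\le\Phi(\rho,\min\{c,1\})+o(1)$.*

*Proof.* By Observation 1,
$$\log\frac{p(\omega)}{f_\times(\omega)}=(1-c)\log\mu(\omega)+\log\sum_jp(j)\mu(j)^{c-1}.$$
Since $\mathbb E\,p(j)=\mu(j)$, Jensen's inequality bounds the relative loss by
$$\log\sum_j\mu(j)^c-(1-c)H(\mu).$$
For $c=0$ this is at most $L\le\Phi(L,0)$.

For $c>0$ we use the following result [13]. Among distributions on $K$ points with a given entropy, $\sum_j\mu(j)^c$ is maximized by one of the form $(1-q,\frac q{K-1},\dots,\frac q{K-1})$. With $t=(1-c)\log(K-1)$, the relative loss is therefore at most
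$$\sup_q\bigl\{\log((1-q)^c+q^ce^t)-qt-(1-c)h(q)\bigr\}.$$
If $c\le1$, drop the last term and use $t=\rho+o(1)$. If $c>1$ and $\rho\le L^{1/3}$, then $c-1=o(1)$ and $|t|=\rho+o(1)$. Use $q^c\le q$, $(1-q)^c\le1-q$ and (1). ∎

## 4 V-shape of the Optimal Regret

**Theorem 1 (Optimal Regret).** *Uniformly in $\lambda\in[0,1]$,*
$$V(\lambda)=\Phi(\rho,\min\{2\lambda,1\})+o(1).$$

For the lower bound, we make the true state tie with many decoys that the omniscient forecast can largely dismiss. For the upper bound, Lemma 1 covers the low degrees, and a damped product covers the high ones.

### 4.1 Lower Bound Analysis

By Claim 1, let $f$ be symmetric. At $\lambda=0$, uninformative signals make all states tie. Letting $\mu$ approach a point mass gives $V(0)\ge L=\Phi(L,0)-o(1)$. Now let $\lambda>0$.

**The Grid Structure.** Choose positive integers $m\ge d$, $T$ and $M$ with $Tm^2+M\le K$. The prior is proportional to the following weights.

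- Each cell of an $m\times m$ grid contains $T$ *light* states of weight $1$.
- There are $M$ *heavy* states of weight $(m/d)^{1/\lambda}$.

Expert 1 sees a set of $d$ rows. If the state is heavy, this set is uniformly random. If the state is light, the set is uniform among those containing its row. Expert 2 sees a set of $d$ columns in the same way.

Any unused states produce a separate signal for each expert. They do not affect the reports on the other signals, and we let their prior mass tend to zero.

A set of rows is $m/d$ times as likely under a light state in those rows as under a heavy state. This exactly offsets the factor $\mu^\lambda$, and the same holds for columns. Hence the $M$ heavy states tie with the $\nu=Td^2$ light states that are consistent with both signals.

The posterior spreads a mass $q$ evenly over these $\nu$ light states, and $1-q$ evenly over the heavy states, where
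$$\frac q{1-q}=\frac{Tm^2}{M(m/d)^{1/\lambda}}=\Bigl(\frac\nu M\Bigr)^{1/c}\Bigl(\frac{Tm^2}M\Bigr)^{1-1/c}.\tag{3}$$
Under either loss, the best symmetric forecast is uniform on the tied states. The relative logarithmic loss is therefore at least
$$\mathrm{kl}\Bigl(q\,\Big\|\,\frac{\nu}{M+\nu}\Bigr)=\log(M+\nu)-h(q)-(1-q)\log M-q\log\nu.\tag{4}$$
Passing to a subsequence leaves three cases.

*Case 1: $(1-c)L\to t\in\mathbb R$.* Then $c\to1$ and $\rho\to|t|$. Fix $T$ and $M$, and take $d=1$ and $m=\lfloor\sqrt{(K-M)/T}\rfloor$. By (3), $q/(1-q)\to(T/M)e^{-t}$. In terms of the limiting $q$, expression (4) tends to $\log(1-q+qe^t)-qt$. As $T/M$ varies, these values of $q$ are dense in $(0,1)$. By (1), we obtain the bound $\Phi(|t|,1)$.

*Case 2: $\rho\to\infty$ and $c<1$.* Take $T=M=1$, $m=\lfloor\sqrt K\rfloor-1$, and
$$q_0=\frac{\max\{c,1/\rho\}}\rho,\qquad d=\bigl\lfloor m^{1-c}q_0^{c/2}\bigr\rfloor.$$
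Since $q_0^c\ge\rho^{-2}$, we have $d\to\infty$. Hence $\log\nu=\rho+c\log q_0+o(1)$, and also $\log\nu\le\rho$. By (3), $q\le q_0$. So (4) is at least
$$\log\nu-q_0\rho-o(1)\ \ge\ \rho+c\log(c/\rho)-c-o(1).$$

*Case 3: $\rho\to\infty$ and $c>1$.* Take $T=d=1$, $m=\lfloor\sqrt K\rfloor-1$ and $M=\lceil e^\rho/\rho\rceil$. Since $e^\rho\le\sqrt K$, we have $m^2+M<K$. By (3), $1-q=(1+o(1))/\rho$. So (4) is at least
$$q\log M-h(q)=\rho-\log\rho-1+o(1).$$

By (2), Cases 2 and 3 also match Theorem 1.

### 4.2 Upper Bound Analysis

Define the *score* of state $j$ by
$$v(j)=L^8K\,x_1(j)x_2(j).$$
For $\beta\ge0$, the **$\beta$-damped product** is
$$g_\beta(j)=\frac1{Q_\beta}\cdot\frac{v(j)}{\max\{1,v(j)\}^\beta},\qquad Q_\beta=\sum_j\frac{v(j)}{\max\{1,v(j)\}^\beta}.$$
Thus $g_0=f_\times$. As a safety term we use the **rank aggregator** $f_{\rm rk}(j)\propto1/\mathrm{rank}(j)$. Here states are ranked by decreasing score, with ties broken by index.

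Fix a high $\lambda$ and a structure. Put $a=1/c$ and $b=1-a$. Then $0<b\le\frac12\le a$, $\rho=bL$ and $c-1=bc$. Define
$$\ell_i(j)=\frac{\Pr[s_i\mid j]}{\Pr[s_i]},\qquad W=\frac{\Pr[s_1,s_2]}{\Pr[s_1]\Pr[s_2]},\qquad \ell(j)=\frac{p(j)}{\mu(j)}=\frac{\ell_1(j)\ell_2(j)}W.$$
Let $z_i=\sum_j\Pr[j\mid s_i](K\mu(j))^{\lambda-1}$, so that $x_i(j)=\ell_i(j)(K\mu(j))^\lambda/(Kz_i)$. With $A=L^8W/(z_1z_2)$, we obtain
$$v(j)=A\,p(j)(K\mu(j))^{c-1},\qquad v(j)^a=A^ae^\rho\mu(j)\ell(j)^a.\tag{5}$$

For the realized state, put $\xi=-\log(K\mu(\omega))$ and $\zeta_i=e^{(1-\lambda)\xi}/z_i$. Each of the six terms of
$$S=e^\xi+W^{-1}+z_1+z_2+\zeta_1+\zeta_2$$
has mean at most one. For the first two terms this follows by direct summation. For the others, $\mathbb Ez_i=\frac1K\sum_j(K\mu(j))^\lambda\le1$ and $\mathbb E[\zeta_i\mid s_i]=1$.

Call a realization $(\omega,s_1,s_2)$ **regular** if
$$S\le L^2\quad\text{and}\quad b(\log W-\xi)\le5D.$$
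The analysis rests on two quantities:
$$J=\log\frac{v(\omega)}{p(\omega)}=8D+\log\frac W{z_1z_2}-(c-1)\xi,\qquad B=\log Q_b-aJ.$$

Consider a regular realization. The logarithm of each term of $S$ is at most $2D$. Together with the second condition, this shows that $|\xi|$ and $|\log W|$ are $O(D/b)$. So is $|\log z_i|$, because $(1-\lambda)\xi-2D\le\log z_i\le2D$. Consequently,
$$0\le J=O(D/b),\qquad A^b=e^{O(D)},\qquad W^b\le L^6.\tag{6}$$
Since $\log v(\omega)\le J$ and $J\ge0$, every $\beta\ge0$ satisfies
$$\log\frac{p(\omega)}{g_\beta(\omega)}\le\log Q_\beta-(1-\beta)J.\tag{7}$$
At $\beta=b$, the right side is $B$.

To bound $B$, define the set of *common* states and their contribution by
$$C=\{j: b\log(1/\mu(j))\le\rho/2+D^2\},\qquad X=\sum_{j\in C}\mu(j)\ell(j)^a.$$
Jensen's inequality gives $X\le1$. For $j\notin C$, we have $(K\mu(j))^{c-1}\le e^{\rho-D^2}$. In $Q_b=\sum_j\min\{v(j),v(j)^a\}$, use the second term on $C$ and the first term elsewhere. By (5),
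$$Q_b\le A^ae^\rho X+Ae^{\rho-D^2}.$$
Since $aJ=a\log A-b\xi$, regular realizations satisfy
$$B\le\rho+b\xi+\log\bigl(X+e^{O(D)-D^2}\bigr)\le\rho+O(D).\tag{8}$$

The next lemma turns a pointwise bound into a sharp regret bound. It also shows that an extra loss of $b(J-9D)_+$ does not affect the guarantee. This allowance will pay for estimating $b$ in Section 5.

**Lemma 2 (From Pointwise Loss to Regret).** *Let $\lambda$ be high and let $\gamma\ge0$ be a constant. Suppose that $f\ge f_{\rm rk}/L$ entrywise, and that every regular realization of every structure satisfies*
$$\log\frac{p(\omega)}{f(\omega)}\le\gamma+\max\{B+b(J-9D)_+,\ \rho-2D\}+o(1).$$
*Then $R_\lambda(f)\le\gamma+\rho-\log\rho-1+o(1)$.*

The proof is in Appendix A. By (7), the aggregator $(1-\frac1L)g_b+\frac1Lf_{\rm rk}$ meets the hypothesis with $\gamma=0$. Together with (2), Lemma 1 and Section 4.1, this proves Theorem 1. ∎

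## 5 Robust Aggregation for Unknown Degree

A natural approach is to choose one compromise exponent. This fails badly.

**Observation 2.** *For every $\alpha>0$, the pool $f\propto(x_1x_2)^\alpha$ has $R(f)\ge(1/4-o(1))L$.*

*Proof.* If $\alpha\le3/4$, take $\lambda=1/2$ and uninformative signals. Give one state prior $1-1/L$ and spread the rest evenly. The pool gives that state probability $O(LK^{-1/4})$, while $V(1/2)=0$.

If $\alpha>3/4$, take $\lambda=1$ and the grid with $T=d=M=1$ and $m=\lfloor\sqrt K\rfloor-1$, but give the heavy state weight $K/L$. The indicated light state has posterior $1-o(1)$ and receives probability at most $(L^2/K)^{3/4}$. Meanwhile $V(1)=(1/2+o(1))L$. ∎

Instead, we let the reports choose the damping:
$$\hat\beta=\min\{\beta\ge0: Q_\beta\le K^\beta/L^2\}.$$
The minimum exists because $Q_\beta$ is continuous and nonincreasing. The **self-damping aggregator** is
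$$f^\circ=\Bigl(1-\frac1L\Bigr)\frac{g_0+g_{\hat\beta}}2+\frac1Lf_{\rm rk}.$$
It uses only the two reports.

**Theorem 2 (One Bit).** *As $K\to\infty$, both $\inf_fR(f)$ and $R(f^\circ)$ converge to $\log2$.*

For the lower bound, we construct reports that point to one state if $\lambda=1/2$ and almost rule it out if $\lambda=1$. For the upper bound, underestimating $b$ is harmless. Overestimating $b$ stays within the allowance of Lemma 2 as long as $J\le\rho$. Once $J>\rho$, the undamped product stays within that allowance.

*Proof of the lower bound.* Let $f$ be symmetric. Take the structure of Case 3 at $\lambda=1$, whose heavy states have weight $m$. Turn one unused state into a state $\star$ of weight $K^{0.9}$, which generates signals as a heavy state does. Form a second structure by squaring all weights, and use it with $\lambda=1/2$.

The two scenarios produce identical reports on every row and column. Permuting rows and columns shows that $f$ assigns $\star$ the same probability $u$ on all these signal pairs.

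In both scenarios the signal pair is uniform, whether or not $\omega=\star$. So the posterior of $\star$ equals its prior. This is $\eta=O(K^{-0.1})$ in the first scenario and $1-O(K^{-0.3})$ in the second.

If $u\le1/2$, the second scenario has relative loss at least $\log2-o(1)$, while $V(1/2)=0$.

If $u>1/2$, consider the first scenario. Conditionally on $\omega\ne\star$, it is the structure of Case 3. By the chain rule for relative entropy and Theorem 1, its relative loss is at least
$$\mathrm{kl}(\eta\,\|\,u)+(1-\eta)(V(1)-o(1))\ \ge\ V(1)+\log2-o(1).\qquad∎$$

*Proof of the upper bound.* For low $\lambda$, we have $R_\lambda(f^\circ)\le R_\lambda(g_0)+\log2+o(1)$. Lemma 1 and Theorem 1 then suffice.

For high $\lambda$, we apply Lemma 2 with $\gamma=\log2$. It is enough to show that on each regular realization, some $g\in\{g_0,g_{\hat\beta}\}$ satisfies
$$\log\frac{p(\omega)}{g(\omega)}\le\max\{B+b(J-9D)_+,\ \rho-2D\}+o(1).$$

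*(i) Suppose $\hat\beta\le b$.* By (7) and the definition of $\hat\beta$,
$$\log\frac{p(\omega)}{g_{\hat\beta}(\omega)}\le\log Q_{\hat\beta}\le\rho-2D.$$

*(ii) Suppose $\hat\beta>b$ and $J\le\rho$.* Minimality and continuity give $K^{\hat\beta}/L^2=Q_{\hat\beta}\le Q_b$. By (8),
$$\hat\beta L\le B+aJ+2D\le\rho+J+O(D).$$
Hence (7) gives
$$\log\frac{p(\omega)}{g_{\hat\beta}(\omega)}\le B+(\hat\beta-b)J\le B+(J+O(D))\frac JL.$$
Now $J/L\le b$, and (6) gives $DJ/L=O(D^2/\rho)=o(1)$. So the right side is at most $B+b(J-9D)_++o(1)$.

*(iii) Suppose $\hat\beta>b$ and $J>\rho$.* By (6), $b^2L=b\rho=O(D)$. Therefore $bD=o(1)$ and $b^2\rho=o(1)$.

Minimality gives $Q_b>e^\rho/L^2\ge1$. So $\max\{1,v(j)\}^a\le Q_b$ for all $j$, and hence $Q_0\le Q_b^{1+b/a}=Q_b^c$. By (7), (8) and $c-1=bc=b+O(b^2)$,
$$\log\frac{p(\omega)}{g_0(\omega)}\le cB\le B+bc(\rho+O(D))=B+b\rho+o(1).$$
Finally, $b\rho\le bJ\le b(J-9D)_++o(1)$.

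Lemma 2, (2) and Theorem 1 now give $R_\lambda(f^\circ)\le V(\lambda)+\log2+o(1)$. ∎

## 6 Square Loss

Note that $\rho$ is within a factor of two of $|2\lambda-1|\log K$.

**Theorem 3 (Square Loss).** *Along any sequence of degrees, $V^{\rm sq}(\lambda)\to0$ if and only if $\rho\to0$, and $V^{\rm sq}(\lambda)\to1/2$ if $\rho\to\infty$. Moreover,*
$$\lim_{K\to\infty}\inf_fR^{\rm sq}(f)=\frac18.$$
*The average of $f_\times$ and the uniform distribution attains this limit.*

We do not need the exact value of $V^{\rm sq}$ inside the notch. The grid structures give a sufficient lower bound, in terms of
$$F(r)=\sup_{N\in\{2,3,\dots\}}\Bigl(1-\frac1N\Bigr)\Bigl(\frac{r-1}{r+N-1}\Bigr)^2,\qquad r\ge1.$$
This function is continuous, since it is a supremum of uniformly Lipschitz functions.

**Lemma 3.** *Any two distributions $p,x$ satisfy $\|p-x/2\|_2^2\le5/4$. If they have the same support, and $p(j)/x(j)$ varies on it by a factor of at most $r$, then $\|p-x/2\|_2^2\le1/4+F(r)$.*

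The proof is in Appendix B.

*Proof of Theorem 3.* The uniform forecast gives $V^{\rm sq}\le1/2$. In Cases 2 and 3 of Section 4.1, and at $\lambda=0$, one state has posterior $1-o(1)$ and ties with an unbounded number of others. So $V^{\rm sq}\to1/2$ when $\rho\to\infty$.

In Case 1, take $(M,T)=(1,N-1)$ if $t\ge0$, and $(M,T)=(N-1,1)$ otherwise. With $r=e^{|t|}$, the posterior on the tied states tends to $(r,1,\dots,1)/(r+N-1)$. Its squared distance from the uniform distribution on them is the $N$th term in $F(r)$. Thus
$$\liminf V^{\rm sq}(\lambda)\ge F(r)/2,\tag{9}$$
which is positive unless $t=0$. If $\rho\to0$, Lemma 1 and Pinsker's inequality give $V^{\rm sq}\to0$.

For the lower bound on the overall regret, use the two scenarios from Theorem 2. Their relative square losses are at least $\frac12(1+u^2)-o(1)$ and $\frac12(1-u)^2-o(1)$. Hence
$$R^{\rm sq}(f)\ge\tfrac12\max\{u^2,(1-u)^2\}-o(1)\ge\tfrac18-o(1).$$

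For the upper bound, the uniform distribution has norm $K^{-1/2}$. So the stated aggregator has relative loss $\frac12\mathbb E\|p-f_\times/2\|_2^2+o(1)$. If $\rho\to\infty$, Lemma 3 bounds this by $5/8+o(1)=V^{\rm sq}+1/8+o(1)$.

It remains to treat Case 1. Let $I=\{j:\mu(j)<1/(KL)\}$, so that $\mathbb E\,p(I)\le1/L$. If $c\ge1$, Observation 1 gives $f_\times(I)\le p(I)$. If $c<1$, the normalizer in Observation 1 is at least one, and so
$$\mathbb Ef_\times(I)\le\sum_{j\in I}\mu(j)^c\le K^{1-c}L^{-c}=o(1).$$
Conditioning both distributions on the complement of $I$ therefore changes the relative loss by $o(1)$. (If $p(I)=1$, replace both by the same arbitrary distribution.) After conditioning, their ratio varies by a factor of at most $(KL)^{|c-1|}\to r$. By Lemma 3 and (9), the relative loss is at most
$$\tfrac18+\tfrac12F(r)+o(1)\le\tfrac18+V^{\rm sq}(\lambda)+o(1).\qquad∎$$

## 7 Conclusion

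With many states, ignorance of the information structure costs order $\log K$ at every fixed degree other than $1/2$. Further ignorance of the degree costs one bit. Tuning a single pooling exponent cannot achieve this, but letting the reports choose the damping does.

These results have limitations. They are asymptotic, and our error terms decay slowly, so they do not determine the optimal overall regret for small $K$. They also concern two experts with a common degree. We do not know whether one bit suffices for larger panels.

## References

[1] I. Arieli, Y. Babichenko and R. Smorodinsky. Robust forecast aggregation. *PNAS*, 2018.

[2] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 1996.

[3] D. Benjamin, A. Bodoh-Creed and M. Rabin. Base-rate neglect: Foundations and implications. Working paper, 2019.

[4] Z. Chen, C. Peng and W. Tang. Prior-agnostic robust forecast aggregation. arXiv:2604.24517, 2026.

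[5] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[6] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 1975.

[7] D. Grether. Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics*, 1980.

[8] Y. Guo, J. Hartline, Z. Huang, Y. Kong, A. Shah and F.-Y. Yu. Algorithmic robust forecast aggregation. arXiv:2401.17743, 2024.

[9] D. Kahneman and A. Tversky. On the psychology of prediction. *Psychological Review*, 1973.

[10] Y. Kong, S. Wang and Y. Wang. The surprising benefits of base rate neglect in robust aggregation. arXiv:2406.13490, 2024.

[11] T. Lin and Y. Chen. Sample complexity of forecast aggregation. arXiv:2207.13126, 2022.

[12] E. Neyman and T. Roughgarden. Are you smarter than a random expert? The robust aggregation of substitutable signals. *EC*, 2022.

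[13] Y. Sakai and K. Iwata. Extremal relations between Shannon entropy and $\ell_\alpha$-norm. arXiv:1601.07678, 2016.

## Appendix A. Proof of Lemma 2

The loss is large when the common states supply many decoys. To supply them, these states must carry prior mass, and the loss is smaller whenever one of them is the true state. We show that the second effect pays for the first.

Fix a structure. Write $\Delta=\log(p(\omega)/f(\omega))$, and put
$$\rho'=\rho-\sqrt\rho,\qquad\tau=\rho-\log\rho'-1,\qquad Y=\min\{W^b,L^6\}X,$$
$$U=b\bigl(\zeta_1+\zeta_2+W^{-1}+z_1+z_2+e^{(c-1)\xi}-6\bigr).$$
Then $U\ge-3$. Also $\mathbb EU\le0$, since $0<c-1\le1$ implies $\mathbb Ee^{(c-1)\xi}\le1$. We will use $\log\rho'\le D$ and $D^2=o(\sqrt\rho)$.

**Step 1: the safety term.** Let $Z=\sum_j\mu(j)\ell(j)^a\le1$. We have the identity
$$W^b\ell^a=\ell^{a-b}\ell_1^b\ell_2^b,\tag{10}$$
whose exponents on the right are nonnegative and sum to one. Each of $\ell,\ell_1,\ell_2$ has $\mu$-average one, so Hölder's inequality also gives $Z\le W^{-b}$. By (5),
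$$\mathrm{rank}(\omega)\le\sum_j\Bigl(\frac{v(j)}{v(\omega)}\Bigr)^a=\frac Z{\mu(\omega)\ell(\omega)^a}.$$
The normalizer of $f_{\rm rk}$ is at most $1+L\le L^2$. Hence every realization satisfies
$$\Delta\le b\log\ell(\omega)-b(\log W)_++3D\le\rho+b\xi-b(\log W)_++3D.\tag{11}$$

**Step 2: a bound whenever $S\le L^2$.** We claim that then
$$\Delta\le\gamma+\tau+\rho'Y+U+o(1).\tag{12}$$
First note that $\rho-2D\le\tau-3\le\tau+\rho'Y+U$. If $S\le L^2$ but the realization is not regular, (11) gives $\Delta\le\rho-2D$, and (12) follows.

For a regular realization, it remains to bound $B+b(J-9D)_+$. We have $\log(\zeta_1\zeta_2)=(2-c)\xi-\log(z_1z_2)$. So (6), (8) and the definition of $J$ give
$$
\begin{aligned}
B+b(J-8D)&\le\rho+b\log(\zeta_1\zeta_2)+\log\bigl(Y+e^{O(D)-D^2}\bigr)\\
&\le\tau+\rho'Y+b(\zeta_1+\zeta_2-2)+o(1).
\end{aligned}
$$
The second line uses $\log y\le y-1$ and $\log y\le\rho'y-\log\rho'-1$.

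Next, $(J-9D)_+=(J-8D)+\max\{-D,8D-J\}$, and
$$
\begin{aligned}
\max\{-D,8D-J\}&\le4\log\Bigl(L^{-1/4}+\bigl(W^{-1}z_1z_2e^{(c-1)\xi}\bigr)^{1/4}\Bigr)\\
&\le4L^{-1/4}+W^{-1}+z_1+z_2+e^{(c-1)\xi}-4.
\end{aligned}
$$
Here we used $\log y\le y-1$ and the AM–GM inequality. Adding $b$ times this bound to the previous one proves (12).

**Step 3: a better bound when the true state is common.** For a state $j$, let $E_j$ be the event that $b\log\ell_i(j)\le D^2$ for both $i=1,2$. Put
$$\Gamma=\mathbf 1[\omega\in C]\cdot\frac{1+\mathbf 1[E_\omega]}2.$$
Suppose that $S\le L^2$ and $\omega\in C$.

- If $E_\omega$ holds, then $b\log\ell(\omega)\le2D^2+D$. By (11), $\Delta\le3D^2$. Meanwhile $\tau-\rho'\Gamma+U\ge\sqrt\rho-D-4$.
- If $E_\omega$ fails, then $\ell(\omega)\le1/\mu(\omega)$ and (11) give $\Delta\le\rho/2+3D^2$. Meanwhile $\tau-\rho'\Gamma+U\ge\rho/2+\sqrt\rho/2-D-4$.

In both cases, $\Delta\le\tau-\rho'\Gamma+U$.

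If instead $S>L^2$, then (11) gives $\Delta\le\rho+3D+\log S\le2S/L$. Also, $\tau-\rho'\Gamma+U\ge0$ always holds. Combining these bounds with (12), every realization satisfies
$$\Delta\le\gamma+\tau+\rho'(Y-\Gamma)+U+2S/L+o(1).\tag{13}$$

**Step 4: comparing $\mathbb EY$ with $\mathbb E\Gamma$.** Fix $j\in C$, and let
$$t_i=\Pr[b\log\ell_i(j)\le D^2\mid\omega=j].$$
By conditional independence, $t:=\Pr[E_j\mid\omega=j]=t_1t_2$. A change of measure gives
$$\mathbb E[\ell(j)\mathbf 1_{E_j}]=t,\qquad\mathbb E[\ell_i(j)\mathbf 1_{E_j}]\le t_i.$$
By (10), Hölder's inequality and $a\ge1/2$,
$$\mathbb E[W^b\ell(j)^a\mathbf 1_{E_j}]\le t^{a-b}t_1^bt_2^b=t^a\le\frac{1+t}2.$$
Since $\mathbb E\ell_i(j)=1$, Markov's inequality gives $\Pr[\overline{E_j}]\le2e^{-D^2/b}$. Since $\mathbb E\ell(j)=1$, Hölder's inequality then gives
$$\mathbb E[L^6\ell(j)^a\mathbf 1_{\overline{E_j}}]\le L^6\Pr[\overline{E_j}]^b\le2L^6e^{-D^2}.$$
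Multiplying these bounds by $\mu(j)$ and summing over $C$ yields
$$\mathbb EY\le\mathbb E\Gamma+2L^6e^{-D^2}.$$

Now take expectations in (13), using $\mathbb EU\le0$, $\mathbb ES\le6$ and $\rho'\le L$. We obtain
$$\mathbb E\Delta\le\gamma+\tau+o(1)=\gamma+\rho-\log\rho-1+o(1).\qquad∎$$

## Appendix B. Proof of Lemma 3

Let $y\in[1/2,1]$ be the sum of the positive entries of $p-x/2$. The negative entries sum to $1/2-y$. Hence
$$\|p-x/2\|_2^2\le y^2+(y-\tfrac12)^2=\tfrac14+y(2y-1)\le\tfrac54.$$

Under the ratio assumption, a set of $x$-mass $u$ has $p$-mass at most $ru/(1+(r-1)u)$. Therefore
$$y\le\max_{0\le u\le1}\Bigl\{\frac{ru}{1+(r-1)u}-\frac u2\Bigr\}.$$
If $r\le2$, the maximum is $1/2$, and we are done. Otherwise put $s=\sqrt{2r}>2$. The maximum occurs at $1+(r-1)u=s$ and equals $(s-1)^2/(s^2-2)$. So
$$\sqrt{y(2y-1)}\le\frac{s-1}s\cdot\frac{s(s-2)}{s^2-2}.$$

Take $N=\lfloor s\rfloor\ge2$. Since $N\ge2s/3\ge s^2/(2s-1)$, the first factor is at most $\sqrt{1-1/N}$. For the second factor, note that
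$$(s^2-2)^2-s(s-2)(s^2+2s-2)=2s^2-4s+4>0.$$
It follows that
$$\frac{s(s-2)}{s^2-2}\le\frac{s^2-2}{s^2-2+2s}\le\frac{s^2-2}{s^2-2+2N}=\frac{r-1}{r+N-1}.$$
Thus $y(2y-1)\le F(r)$. ∎
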